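# Efficient Statistical Inference for Zeroth-order Stochastic Gradient Algorithms under One-point and Rough Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence sets for averaged zeroth-order stochastic gradient algorithms usually rest on two evaluations of the same smooth random loss. When each evaluation carries fresh noise, or the random loss is rough, the parametric rate is out of reach and the Cramér–Rao bound is no longer the right benchmark. We find the bounds that replace it, with exact constants, over all sequential procedures. For a general family of classes of infinitely differentiable strongly convex objectives, Polyak–Ruppert averaging with a lattice-valued perturbation obeys a central limit theorem centered at the true minimizer. It attains the local asymptotic minimax risk for every positive definite quadratic loss, and an online covariance estimator yields confidence sets of asymptotically minimal volume. We also find the exact global minimax risk, uniformly in the dimension $d$, whenever $n/d^2\to\infty$. For every finite integer smoothness $\beta\ge3$, we find the exact asymptotic length of the shortest equal-tailed confidence interval for a linear functional of the minimizer. Under one-point feedback, its constant is the one in Kolmogorov's inequality for derivatives.

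## 1. Introduction

We study inference for the solution of
$$x^*=\arg\min_{x\in\mathbb R^d}\{f(x)=\mathbb E[F(x,\zeta)]\}\tag{1}$$
when only values of $F$ can be observed. With stochastic gradients, this problem has a complete asymptotic theory. The averaged iterate is asymptotically normal [PJ92], and no procedure improves on its covariance in the local minimax sense [DR21].

Jin, Xiao and Balasubramanian [JXB21] set out to build such a theory for zeroth-order methods. They proved a central limit theorem for the averaged algorithm with Gaussian smoothing, estimated its covariance online, and compared it with the Cramér–Rao bound. Their analysis needs two evaluations of the same differentiable function $F(\cdot,\zeta)$, and their limit is centered at the minimizer of a smoothed objective. They left open both one-point feedback, where each $\zeta$ is used once, and growing dimension.

One-point feedback is the original setting of Kiefer and Wolfowitz [KW52]. There, shrinking a finite difference reduces its bias but makes its variance diverge. The same happens with two-point feedback when $F(\cdot,\zeta)$ has jumps, as a test error does. Any amount of undersmoothing then gives a centered Gaussian limit, so a limit theorem alone says little. The substantive question is how small a valid confidence set can be, and which algorithm produces it.

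### 1.1. Our Contributions

We assume that the noise in the difference of two evaluations at distance $r$ has standard deviation about $\sigma r^\gamma$, with $0\le\gamma<1$. One-point feedback is the case $\gamma=0$, and jumps at random locations give $\gamma=1/2$. The $k$-th derivative of $f$ is bounded by $M_k$, and $H=\nabla^2f(x^*)$. After $n$ pairs of evaluations, the precision is governed by
$$s_n=\frac{c_\gamma\,\sigma\,\tau_n^{1-\gamma}}{\sqrt n},\qquad \tau_n=\min_k\,(M_k\sqrt n)^{1/(k-\gamma)},\qquad c_\gamma=\min_{0<t\le\pi}\frac{t^\gamma}{2\sin(t/2)}.\tag{2}$$

- For infinitely differentiable objectives, we give an averaged algorithm with $(\bar x_n-x^*)/s_n\Rightarrow N(0,H^{-1}P^{-1}H^{-1})$, where $P$ is the second-moment matrix of the search direction. The limit has no bias, and the algorithm needs no horizon (Theorem 2.1).
- The local asymptotic minimax risk for the loss $\|W^{1/2}(\hat x-x^*)\|^2$ is exactly $s_n^2\|W^{1/2}H^{-1}\|_*^2$, where $\|\cdot\|_*$ is the nuclear norm. The algorithm attains it (Theorem 2.2 and Corollary 3.1).
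- An online covariance estimator gives confidence ellipsoids of asymptotically minimal expected volume (Theorems 3.1 and 3.2).
- Over $\mu$-strongly convex objectives, the minimax squared error is $(1+o(1))\,s_{n/d^2}^2/\mu^2$, uniformly in $d$ (Theorem 2.3).
- For every finite integer smoothness $\beta\ge3$, we determine the shortest equal-tailed confidence interval for $\langle v,x^*\rangle$, including its constant (Theorem 4.1).

### 1.2. Motivating Application

Suppose a platform tunes a parameter $x$ by trying one value on each visitor and recording the loss. A visitor cannot be replayed, so the feedback is one-point. Suppose the expected loss is analytic, with $M_k=Mk!\,\Lambda^k$. Ridge-penalized logistic regression with covariates of norm at most $A$ is an example, with $\Lambda=A/\pi$. With $N=2n$ visitors and $\sigma_F^2=\operatorname{Var}F(x^*,\zeta)$, formula (2) becomes
$$s_n\sim\frac{\Lambda\,\sigma_F\log N}{2\sqrt N}.$$
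Uniform search directions then give an unbiased Gaussian limit with covariance $d\,s_n^2H^{-2}$. No method that is valid over this analytic class can have asymptotically smaller confidence sets in the local minimax sense. In particular, the logarithm is necessary.

### 1.3. Related Works on Inference and Optimality in Zeroth-order Optimization

For smooth two-point feedback, Chen, Lai, Li and Zhang [CLLZ21] computed the covariance of the averaged iterate for general search directions and studied how to choose them. For Gaussian directions and gradient covariance $S$, the middle matrix is $\mathbb E[uu^TSuu^T]=2S+\operatorname{tr}(S)I$. The comparison with the first-order covariance in [JXB21, Section 2.3] omits these fourth-moment terms. Nothing below depends on that comparison.

For one-point feedback, higher-order differences go back to Fabian [Fab67], who also optimized their nodes within a fixed family of procedures [Fab68]. Polyak and Tsybakov [PT90] found the optimal power of $n$ for finite smoothness. The dependence on dimension was studied in [Sha13, ACPT24, YWH+24, LDT+26], and Zhang et al. [ZWZ+26] determined it for each fixed finite order in operator norm. These results leave the constant open, and [ZWZ+26] explicitly excludes uniformity in the order. Bach and Perchet [BP16] obtained nearly parametric upper bounds for infinitely differentiable objectives. Limit laws for averaged Kiefer–Wolfowitz procedures appear in [DR97, Dip03, MP07], and rates under common random numbers in [LY98]. Lam, Li and Zhang [LLZ20] proved that central differences are minimax among linear estimators of a scalar derivative, and within a constant factor among all estimators.

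Several ideas below are borrowed. Exact efficiency over analytic classes was found for Gaussian white noise by Golubev, Levit and Tsybakov [GLT96]. The link between confidence intervals and optimal recovery is due to Donoho [Don94]; see also [AK18]. Both lines of work take the design as given. Our lattice formula is a tapered version of the interpolation formulas behind Bernstein's inequality [Boa54, Chapter 11], which Theis [The23] used to differentiate band-limited functions in quantum computing. The duality between derivative inequalities and difference formulas goes back to Stechkin [Ste67]. Radial perturbations, with information summed over coordinates, appear in [ZWZ+26]. Here we identify a radial profile and a difference formula that match with no loss in the constant.

Section 2 contains the limit theorem and the risk bounds, Section 3 the confidence sets, and Section 4 the case of finite smoothness. Proofs are in the appendices.

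**Notations:** The symbol $\|\cdot\|$ is the Euclidean norm or the multilinear operator norm. We write $|g|_k$ for the Lipschitz constant of $D^{k-1}g$, and $[g]_\gamma=\sup_{x\ne y}\|g(x)-g(y)\|/\|x-y\|^\gamma$. Conditional expectation given the first $i$ iterations is $\mathbb E_i$, and $\Phi$ is the standard normal distribution function. Constants $C$ may change from line to line. The dimension is fixed except in Theorem 2.3.

## 2. Asymptotic Normality and Efficiency of the Averaged Algorithm

### 2.1. Preliminaries

Fix $0<\mu<L$, $R\ge1$ and $\beta\in\{3,4,\dots\}\cup\{\infty\}$. Fix also positive numbers $M_k$ for the integers $3\le k\le\beta$. If $\beta=\infty$, we require $M_k^{1/k}\to\infty$, which excludes only bounds that force the derivatives to be band-limited.

**Assumption 2.1.** The objective belongs to the class $\mathcal F$ of functions on $\mathbb R^d$ with $\mu I\preceq\nabla^2f\preceq LI$, with $\|x^*\|\le R$, and with $|f|_k\le M_k$ for all these $k$.

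A *round* consists of two evaluations, at points $x\ne y$, with randomness independent of earlier rounds. The two evaluations may or may not share $\zeta$. Their difference is denoted by $Y(x,y)$.

**Assumption 2.2.** We have $Y(x,y)=f(x)-f(y)+\xi$ with $\mathbb E\xi=0$. For some $\gamma\in[0,1)$ and $\sigma>0$:

(a) $\mathbb E\xi^2/\|x-y\|^{2\gamma}\to\sigma^2$ as $x,y\to x^*$.

(b) For each $p\ge2$ there is $A_p$ such that $\mathbb E|\xi|^p\le A_p\|x-y\|^{2\gamma}(1+\|x\|+\|y\|)^{A_p}$.

The noise need not be additive or homoscedastic. For one-point feedback, (a) only asks that $\operatorname{Var}F(x,\zeta)$ be continuous and positive at $x^*$, and then $\sigma^2=2\sigma_F^2$. For $\gamma>0$ it also asks that the noise be locally isotropic. The word *uniformly* refers to all objectives and oracles that share the constants above and the modulus of convergence in (a).

Lower bounds are proved for the *Gaussian oracle*. Its two values are jointly Gaussian with means $f(x),f(y)$ and variances $\sigma^2/2$. Their correlation is $0$ if $\gamma=0$, and $\exp(-\|x-y\|^{2\gamma})$ if $\gamma>0$. This oracle satisfies Assumption 2.2. A *procedure* is any measurable randomized sequential rule that uses $n$ rounds. Its queries are unrestricted, and the second point of a round may depend on the first value.

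A *difference formula* is a functional on functions of one real variable,
$$Tg=\sum_jw_j\{g(a_j)-g(a_j')\},\qquad \operatorname{cost}(T)=\sum_j|w_j|\,|a_j-a_j'|^\gamma .$$
It can be evaluated without bias in a single round. Draw an index $J$ with probabilities proportional to the terms of the cost. For a scale $\nu>0$ and a unit vector $u$, put
$$D_{T,\nu}(x,u)=\frac{\operatorname{cost}(T)\operatorname{sgn}(w_J)}{\nu\,|a_J-a_J'|^\gamma}\;Y(x+\nu a_Ju,\;x+\nu a'_Ju).\tag{3}$$
Its mean is $\nu^{-1}T[s\mapsto f(x+\nu su)]$.

### 2.2. Central Limit Theorem

Until Section 4 we take $\beta=\infty$, unless stated otherwise. Let $k_n$ attain the minimum defining $\tau_n$ in (2), for real $n\ge1$. Lemma D.1 shows that $k_n\to\infty$ and that $\tau_n$ increases slowly to infinity. For the Gevrey class $M_k=M(k!)^a\Lambda^k$, Stirling's formula gives $\tau_n\sim\Lambda(\log n/(2a))^a$.

Let $t$ attain the minimum defining $c_\gamma$. For $\gamma=0$ we have $t=\pi$ and $c_0=1/2$. For $0<\epsilon\le1/2$, let $\chi_\epsilon$ be the convolution of $\mathbf 1_{[-1,1]}$ with a standard even mollifier supported on $[-\epsilon,\epsilon]$. The *lattice formula* is
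$$T_\epsilon g=\sum_{j\in\mathbb Z}w_j\Big\{g\big(\pi j+\tfrac t2\big)-g\big(\pi j-\tfrac t2\big)\Big\},\qquad w_j=\frac12\int\chi_\epsilon(\omega)\,\frac{\omega\cos(\pi j\omega)}{2\sin(\omega t/2)}\,d\omega .$$

**Lemma 2.1.** With constants independent of $\epsilon$ and $k$:

(a) $|\operatorname{cost}(T_\epsilon)-c_\gamma|\le C\epsilon$.

(b) $|w_j|\le C_p(\epsilon|j|)^{-p}$ for all $j\neq0$ and all integers $p\ge1$.

(c) $|T_\epsilon g-g'(0)|\le Ck^{-1}(1-\epsilon)^{1-k}|g|_k$ for all $k\ge3$.

One formula thus serves every order of smoothness at the same cost. The factor $1/k$ in (c) is what makes the bias negligible. At iteration $i$ we use
$$\epsilon_i=\frac1{2+\max(0,\log\tau_i)},\qquad\nu_i=\frac{1-\epsilon_i}{\tau_i},\qquad D_i(x,u)=D_{T_{\epsilon_i},\nu_i}(x,u).$$

**Lemma 2.2.** For $\|x\|\le2R$, $\|u\|=1$ and $p\ge2$, uniformly,
$$|\mathbb ED_i(x,u)-\langle\nabla f(x),u\rangle|\le \frac{Cs_i}{k_i},\qquad\mathbb E|D_i(x,u)|^p\le C_p\tau_i^p .$$
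The ratio $\mathbb ED_i(x,u)^2/(is_i^2)$ is bounded, and it tends to $1$ uniformly as $i\to\infty$ and $x\to x^*$.

Let $P_i$ be symmetric matrices determined by the past, with $\operatorname{tr}P_i=1$ and $P_i\succeq p_0I$ for a fixed $p_0>0$. Draw a unit vector $u_i$ with $\mathbb E_{i-1}u_iu_i^T=P_i$. For example, draw an eigenvector of $P_i$ with probability equal to its eigenvalue. Let $\Pi$ be the projection onto the ball of radius $2R$, and start from a point $x_0$ in this ball. The iteration is
$$x_i=\Pi\big(x_{i-1}-\eta_i\,D_i(x_{i-1},u_i)\,P_i^{-1}u_i\big),\qquad\bar x_n=\frac1n\sum_{i=0}^{n-1}x_i,\tag{4}$$
where $\eta_i=\eta i^{-\alpha}$, $\eta>0$ and $1/2<\alpha<1$.

**Theorem 2.1.** Suppose that $P_i\to P$ in probability, uniformly, where $P$ is deterministic and may depend on $f$. Then, uniformly,
$$s_n^{-1}P^{1/2}H(\bar x_n-x^*)\Rightarrow N(0,I),$$
and the second-moment matrix of the left side converges to $I$.

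### 2.3. Bounds on Covariance Matrix

Call $f_0$ *interior* if, for some $\epsilon_0>0$, it satisfies Assumption 2.1 with the constants $\mu+\epsilon_0$, $L-\epsilon_0$, $R-\epsilon_0$ and $(1-\epsilon_0)M_k$. Its neighborhoods are
$$\mathcal F(f_0,r)=\Big\{f\in\mathcal F:\ \sup_x\|D^k(f-f_0)(x)\|\le r\ \text{ for }k=0,1,2\Big\}.$$
In local statements, $H$ is the Hessian of $f_0$ at its minimizer $x_0^*$, and $x_f^*$ is the minimizer of $f$.

**Theorem 2.2.** Let $f_0$ be interior, $r>0$ and $W\succeq0$. Under the Gaussian oracle, every sequence of procedures satisfies
$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal F(f_0,r)}s_n^{-2}\,\mathbb E_f\|W^{1/2}(\hat x_n-x_f^*)\|^2\ \ge\ \|W^{1/2}H^{-1}\|_*^2 .$$

*Proof sketch.* We perturb $f_0$ by $\langle\theta,V(\tau(x-x_0^*))\rangle$, with $\tau$ just below $\tau_n$ and
$$V(z)=z\,\frac{\sin\|z\|}{\|z\|}.\tag{5}$$
This map is a projection of the exponential map of the unit sphere in $\mathbb R^{d+1}$. Hence $DV(0)=I$, all its derivatives have norm at most one, and $\|V(z)-V(z')\|\le2\sin(\|z-z'\|/2)$ for $\|z-z'\|\le\pi$. The last bound limits the trace of the Fisher information of any round, wherever the queries are placed. It produces the same constant $c_\gamma$ as Lemma 2.1(a). ∎

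**Remark 2.1.** For $W\succ0$, the bound equals $\operatorname{tr}(WH^{-1}P^{-1}H^{-1})$ at
$$P=\mathcal P_W(H):=\frac{(H^{-1}WH^{-1})^{1/2}}{\operatorname{tr}\big[(H^{-1}WH^{-1})^{1/2}\big]}.\tag{6}$$
The covariances in Theorem 2.1 therefore form the efficiency frontier. For a single prediction $\langle v,x^*\rangle$, the bound is $s_n^2\|H^{-1}v\|^2$, with no factor of $d$. It is approached by taking $W=vv^T+\epsilon I$ with $\epsilon$ small.

The global minimax risk can be determined for all dimensions at once. Let $\mathfrak R(n,d)=\inf\sup_{f\in\mathcal F}\mathbb E_f\|\hat x_n-x_f^*\|^2$ under the Gaussian oracle, where $\mu,L,R,M_k,\sigma,\gamma$ do not depend on $d$.

**Theorem 2.3.** As $m=n/d^2\to\infty$, uniformly in $d\ge1$,
$$\mathfrak R(n,d)=(1+o(1))\,\frac{s_m^2}{\mu^2}=(1+o(1))\,\frac{c_\gamma^2\,\sigma^2d^2\,\tau_m^{2-2\gamma}}{\mu^2n}.$$
If instead $\beta<\infty$, the relative error in this formula has limit superior at most $\epsilon_\beta$, where $\epsilon_\beta\to0$ as $\beta\to\infty$. The upper bounds hold for every oracle with $\mathbb E\xi=0$ and $\mathbb E\xi^2\le\sigma^2\|x-y\|^{2\gamma}$.

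## 3. Online Estimation of Asymptotic Covariance Matrix

The limiting covariance involves two unknowns, $\sigma$ and $H$. The first can be read off the quotients $D_i$. For the second, we occasionally use a *probe* of $2d^2$ rounds,
$$\mathcal H_h(x)_{jl}=h^{-2}\{Y(x+he_j+he_l,\,x+he_j)-Y(x+he_l,\,x)\},\tag{7}$$
where $e_1,\dots,e_d$ is the standard basis. Let $\operatorname{clip}$ be the Frobenius projection onto the symmetric matrices with spectrum in $[\mu,L]$. Let $\mathcal P$ be a continuous map from that set to the positive definite matrices of trace one.

> **Algorithm 1. Averaged lattice algorithm with online covariance estimation**
>
> **Initialize:** $x_0=0$ and $\widehat H_0=\mu I$.
>
> **For** $i=1,2,\dots$:
> 1. Set $P_i=\mathcal P(\widehat H_{i-1})$, draw $u_i$, and observe $D_i=D_i(x_{i-1},u_i)$.
> 2. Update $x_i$ and $\bar x_i$ by (4), and update $\hat s_i^2=i^{-2}\sum_{l\le i}D_l^2$.
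> 3. If $i=j^2$ for an integer $j$, make the probe $\mathcal H_h(x_i)$ with $h=j^{-1/6}$.
> 4. Let $\widehat H_i$ be the clipped average of the probes made so far.
>
> **Output:** $\bar x_i$ and $\widehat\Sigma_i=\hat s_i^2\,\widehat H_i^{-1}\mathcal P(\widehat H_i)^{-1}\widehat H_i^{-1}$.

The running statistics take $O(d^2)$ memory. The first $n$ iterations use $n+O(\sqrt n)$ rounds, and this excess does not affect any limit below. Fix $q\in(0,1)$, and let $\chi^2_{d,1-q}$ be the $(1-q)$-quantile of the $\chi^2_d$ law.

**Theorem 3.1.** Uniformly, $\widehat H_n\to H$ and $\hat s_n/s_n\to1$ in every $L^p$. Hence Theorem 2.1 applies with $P=\mathcal P(H)$, and
$$\mathcal E_n=\{x:(x-\bar x_n)^T\widehat\Sigma_n^{-1}(x-\bar x_n)\le\chi^2_{d,1-q}\}$$
satisfies $\mathbb P(x^*\in\mathcal E_n)\to1-q$ uniformly.

**Corollary 3.1.** Let $W\succ0$ and $\mathcal P=\mathcal P_W$. Then $s_n^{-2}\mathbb E\|W^{1/2}(\bar x_n-x^*)\|^2\to\|W^{1/2}H^{-1}\|_*^2$ uniformly. Algorithm 1 therefore attains the bound of Theorem 2.2 at every interior $f_0$, as $r\downarrow0$.

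For the volume of a confidence set, the best directions do not depend on $H$. Let $\omega_d$ be the volume of the unit ball, and put
$$\mathcal V(H)=\frac{\omega_d\,(d\,\chi^2_{d,1-q})^{d/2}}{\det H}.$$

**Theorem 3.2.** With $\mathcal P\equiv I/d$, we have $s_n^{-d}\,\mathbb E\operatorname{vol}(\mathcal E_n)\to\mathcal V(H)$ uniformly. Conversely, let $f_0$ be interior and $r>0$. Under the Gaussian oracle, suppose that procedures return measurable sets $\mathcal C_n$ with $\liminf_n\inf_{f\in\mathcal F(f_0,r)}\mathbb P_f(x_f^*\in\mathcal C_n)\ge1-q$. Then
$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal F(f_0,r)}s_n^{-d}\,\mathbb E_f\operatorname{vol}(\mathcal C_n)\ \ge\ \mathcal V(H).$$

## 4. Shortest Confidence Intervals under Finite Smoothness

Now let $\beta<\infty$. The case $\beta=3$ is that of a Lipschitz Hessian. At the optimal scale, the bias is of the same order as the standard deviation, and the sine in (5) is replaced by the Euler spline
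$$\phi(s)=\frac4\pi\sum_{j\ge0}\frac{(-1)^{j\beta}\sin((2j+1)s)}{(2j+1)^{\beta+1}}.$$
We use its classical properties [Kor91]. It is odd, $\phi(s+\pi)=-\phi(s)$, $|\phi|_\beta=1$, and $\phi''<0$ on $(0,\pi)$. Also $\phi'(0)=K_{\beta-1}$ and $\max\phi=K_\beta$, where $K_2=\pi^2/8$, $K_3=\pi^3/24,\dots$ are the Favard constants. Since $\phi'$ is even and decreasing on $[0,\pi]$, it follows that $[\phi]_\gamma=\max_{0<s\le\pi}2\phi(s/2)/s^\gamma$. Put
$$\kappa=\frac{\beta-1}{\beta-\gamma},\qquad\mathsf K=\frac{K_{\beta-1}}{[\phi]_\gamma^{\,\kappa}}.$$

**Lemma 4.1.** For each $\epsilon>0$ there is a finite difference formula $T$ such that, for all $g$ with $|g|_\beta<\infty$,
$$\operatorname{cost}(T)\le(1+\epsilon)\,\kappa\,\mathsf K,\qquad|Tg-g'(0)|\le(1+\epsilon)(1-\kappa)\,\mathsf K\,|g|_\beta .$$

Fix $v\ne0$ and let $z=\Phi^{-1}(1-q/2)$. A sequence of intervals for $\langle v,x^*\rangle$ is *equal-tailed* on a class if the probability of missing the target on each side is at most $q/2+o(1)$, uniformly on that class. Define
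$$\ell_n(H)=\mathsf K\,\|H^{-1}v\|\,M_\beta^{1-\kappa}\Big(\frac{z\sigma}{\sqrt n}\Big)^{\kappa}.$$

**Theorem 4.1.** Let $\epsilon\in(0,1)$.

(a) There are intervals, computed without knowledge of $\sigma$ or $H$, that are equal-tailed under Assumptions 2.1 and 2.2. Their half-length is $(1+\epsilon+o_P(1))\,\ell_n(H)$, uniformly.

(b) Let $f_0$ be an interior quadratic and $r>0$. Under the Gaussian oracle, any procedures that are equal-tailed on $\mathcal F(f_0,r)$ satisfy
$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal F(f_0,r)}\mathbb P_f\big(\text{half-length}\ge(1-\epsilon)\,\ell_n(H)\big)>0 .$$

Thus $\ell_n(H)$ is the exact threshold for half-lengths that can be guaranteed with probability tending to one. The intervals in (a) come from a short pilot run and one correction along the estimated direction $H^{-1}v$.

**Remark 4.1.** For one-point feedback with $N=2n$ evaluations,
$$\ell_n(H)=\frac{K_{\beta-1}}{K_\beta^{1-1/\beta}}\;\|H^{-1}v\|\,M_\beta^{1/\beta}\Big(\frac{z\,\sigma_F}{\sqrt N}\Big)^{1-1/\beta}.$$
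The leading factor is the best constant in Kolmogorov's inequality for the first derivative. It equals $(9/8)^{1/3}$ when $\beta=3$.

**Remark 4.2.** An arbitrary interval of level $1-q$ misses on each side with probability at most $q$. Part (b) then applies with $z$ replaced by $\Phi^{-1}(1-q)$, provided $q<1/2$. At the 95% level, giving up equal tails therefore saves less than 17% of the length.

## 5. Conclusion

For one-point and rough feedback, the sharp inequalities of Bernstein and Kolmogorov take the place of the Cramér–Rao bound. Over infinitely differentiable classes, Polyak–Ruppert averaging is exactly efficient once the perturbation is drawn from the right lattice.

The procedures use the derivative bounds $M_k$ and the exponent $\gamma$. The results are asymptotic, and our bound on the relative bias is of order $1/k_n$, which is only logarithmically small for analytic classes. We have not determined the exact minimax squared error for a fixed finite $\beta$, nor treated anisotropic noise with $\gamma>0$.

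## Appendix A. Proofs for Section 2

**Proof of Lemma 2.1.** Let $\Psi(\omega)=\omega/(2\sin(\omega t/2))$. The Taylor coefficients of $s/\sin s$ are nonnegative and $t\le\pi$, so $\Psi$ is smooth, even, positive and convex on $(-2,2)$. The weights are the Fourier coefficients of
$$\Psi_\epsilon(\omega)=\sum_{l\in\mathbb Z}(\chi_\epsilon\Psi)(\omega-2l)=\sum_jw_je^{i\pi j\omega},$$
and $\Psi_\epsilon=\Psi$ on $[-\rho,\rho]$, where $\rho=1-\epsilon$. The $p$-th derivative of $\chi_\epsilon\Psi$ is $O(\epsilon^{-p})$, so integration by parts gives (b).

Let $\Psi_0$ be the 2-periodic extension of $\Psi|_{[-1,1]}$, with Fourier coefficients $w_j^0$. Then $w_0^0>0$. For $j\ne0$, two integrations by parts give
$$w_j^0=\frac1{(\pi j)^2}\int_0^1\Psi''(\omega)\{(-1)^j-\cos(\pi j\omega)\}\,d\omega .$$
Hence $(-1)^jw_j^0\ge0$, and $\sum_j|w_j^0|=\Psi_0(1)=1/(2\sin(t/2))$.

Modulo 2, the continuous function $h=\Psi_\epsilon-\Psi_0$ vanishes outside $[1-\epsilon,1+\epsilon]$. On that interval, both $\Psi_\epsilon$ and $\Psi_0$ are convex combinations of $\Psi(\omega)$ and $\Psi(\omega-2)$, which differ by $O(\epsilon)$. Since $|\chi_\epsilon'|\le C/\epsilon$, we get $|h|\le C\epsilon$ and $|h'|\le C$. Split the sum at $|j|=1/\epsilon$ and use the Cauchy–Schwarz inequality and Parseval's identity:
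$$\sum_j|w_j-w_j^0|\le C\epsilon^{-1/2}\|h\|_{L^2[0,2]}+C\epsilon^{1/2}\|h'\|_{L^2[0,2]}\le C\epsilon .$$
Multiplying by $t^\gamma$ proves (a).

For (c), let $\mathcal Rg=T_\epsilon g-g'(0)$. Its symbol is
$$\lambda(\omega)=\mathcal R[e^{i\omega\cdot}]=2i\sin(\omega t/2)\Psi_\epsilon(\omega)-i\omega .$$
It vanishes on $[-\rho,\rho]$, and $|\lambda'|\le C$ uniformly in $\epsilon$. So $|\lambda(\omega)|\le C(|\omega|-\rho)_+$. Differentiating at $\omega=0$ shows that $\mathcal R$ annihilates polynomials. By Taylor's formula, (b) and Fubini's theorem, $\mathcal Rg=\int Kg^{(k)}$ for some $K\in L^1$.

Taking $g=e^{i\omega\cdot}$ identifies $\widehat K(\omega)=\int K(s)e^{i\omega s}ds$ as $\lambda(\omega)/(i\omega)^k$. Integrating over $|\omega|\ge\rho$ gives
$$\|\widehat K\|_2^2\le C\rho^{3-2k}k^{-3},\qquad\|\widehat K'\|_2^2\le C\rho^{1-2k}k^{-1}.$$
The Carlson–Beurling inequality $\|K\|_1^2\le\|\widehat K\|_2\|\widehat K'\|_2$ yields $\|K\|_1\le C\rho^{1-k}/k$. ∎

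**Proof of Lemma 2.2.** The function $s\mapsto f(x+\nu_isu)$ has $k$-th seminorm at most $M_k\nu_i^k$. By Lemma 2.1(c), the bias is at most $CM_k\tau_i^{1-k}/k$. At $k=k_i$ we have $M_k\tau_i^{1-k}=\tau_i^{1-\gamma}/\sqrt i$, which gives the first bound.

Since $\sum_j|w_j|\ge\Psi_\epsilon(0)=1/t$, Lemma 2.1(b) gives $\mathbb E|\nu_iJ|^p\le C_p\tau_i^{-p}\epsilon_i^{-p-2}\to0$ for each $p$. Thus the distances from $x$ to the two query points are bounded in every $L^p$ and tend to zero in it.

The query points are $\nu_it$ apart and $\|\nabla f(y)\|\le L\|y-x^*\|$. So the part of (3) that comes from $f$ is bounded in every $L^p$. The remaining part is $\pm\operatorname{cost}(T_{\epsilon_i})\,t^{-\gamma}\xi/\nu_i$, which is centered given $J$. Assumption 2.2(b) gives the moment bounds, and also shows that $\mathbb E[\xi^2\mid J]/(\nu_it)^{2\gamma}$ is uniformly integrable.

By Assumption 2.2(a) and Lemma 2.1(a), the second moment of the remaining part is $(1+o(1))c_\gamma^2\sigma^2\tau_i^{2-2\gamma}$ as $i\to\infty$ and $x\to x^*$. This equals $(1+o(1))\,is_i^2$ and tends to infinity, so it dominates the bounded part. ∎

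**Proof of Theorem 2.1.** Write $G_i=D_iP_i^{-1}u_i=\nabla f(x_{i-1})+b_i+m_i$, where $b_i$ is determined by the past and $\mathbb E_{i-1}m_i=0$. Lemma 2.2 gives $\|b_i\|\le Cs_i/k_i$ and $\mathbb E_{i-1}\|G_i\|^p\le C_p\tau_i^p$. Put $\Delta_i=x_i-x^*$ and $\tilde\Delta_i=\Delta_{i-1}-\eta_iG_i$, so that $\|\Delta_i\|\le\|\tilde\Delta_i\|$.

*Moments.* For even $p$, Taylor's formula gives
$$\|\tilde\Delta_i\|^p\le\|\Delta_{i-1}\|^p-p\eta_i\|\Delta_{i-1}\|^{p-2}\langle G_i,\Delta_{i-1}\rangle+C\eta_i^2\|\Delta_{i-1}\|^{p-2}\|G_i\|^2+C\eta_i^p\|G_i\|^p .$$
Strong convexity gives $\langle\mathbb E_{i-1}G_i,\Delta_{i-1}\rangle\ge\frac\mu2\|\Delta_{i-1}\|^2-\|b_i\|^2/(2\mu)$. Also $\|b_i\|^2\le C\eta_i\tau_i^2$. By Young's inequality,
$$\mathbb E\|\tilde\Delta_i\|^p\le(1-\mu\eta_i/2)\,\mathbb E\|\Delta_{i-1}\|^p+C\eta_i(\eta_i\tau_i^2)^{p/2}.$$
For $\alpha<1$ and $c>0$, a nonnegative sequence that eventually satisfies $y_i\le(1-ci^{-\alpha})y_{i-1}+Ci^{-\alpha-a}$ is $O(i^{-a})$, by induction (Chung's lemma [Chu54]). Since $\tau_i=i^{o(1)}$, we obtain
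$$\|\Delta_i\|_{L^p}\le\|\tilde\Delta_i\|_{L^p}\le C_p\,i^{-\alpha/2+o(1)}.\tag{8}$$
This step does not use the convergence of $P_i$.

*Linearization.* Let $r_i=\nabla f(x_{i-1})-H\Delta_{i-1}$ and $\rho_i=\Delta_i-\tilde\Delta_i$. Then
$$nH(\bar x_n-x^*)=-\sum_{i\le n}m_i-\sum_{i\le n}b_i+\sum_{i\le n}\Big(\frac{\rho_i}{\eta_i}-r_i\Big)+\sum_{i\le n}\frac{\Delta_{i-1}-\Delta_i}{\eta_i}.$$
The second sum has norm at most $C\tau_n^{1-\gamma}\sum_{i\le n}1/(k_i\sqrt i)=o(ns_n)$.

We have $\|r_i\|\le M_3\|\Delta_{i-1}\|^2/2$. The projection acts only when $\|\tilde\Delta_i\|\ge R\ge1$, so $\|\rho_i\|\le\|\tilde\Delta_i\|^4$. By (8), the third sum has $L^2$ norm at most $n^{1-\alpha+o(1)}$. Summation by parts and (8) bound the $L^2$ norm of the fourth by $n^{\alpha/2+o(1)}$. Both are $o(\sqrt n)$, and $ns_n\ge c\sqrt n$. Therefore
$$s_n^{-1}H(\bar x_n-x^*)=-\frac1{ns_n}\sum_{i\le n}m_i+o_{L^2}(1).$$

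*Martingale term.* By Lemma 2.2 and (8), the matrices $\mathbb E_{i-1}[m_im_i^T]/(is_i^2)$ are bounded and converge to $P^{-1}$ in probability, hence in $L^1$. By Lemma D.1, $\sum_{i\le n}is_i^2\sim n^2s_n^2$. So the normalized conditional covariance converges to $P^{-1}$ in $L^1$. Moreover $(ns_n)^{-4}\sum_{i\le n}\mathbb E\|m_i\|^4\le n^{-1+o(1)}$.

The martingale central limit theorem [HH80, Corollary 3.1] gives the limit law, and the $L^1$ convergence gives the second moments. All the estimates are uniform. The argument thus applies along any sequence of objectives and oracles, after passing to a subsequence on which $P$ converges. This proves uniformity. ∎

**Proof of Theorem 2.2.** We keep track of $d$, so that the construction can be reused. Fix $\epsilon\in(0,1)$ and $B,\varsigma>0$. Put
$$m=n/d^2,\qquad\tau=(1-\epsilon)\tau_m,\qquad\delta=\frac{c_\gamma\sigma}{\tau^\gamma\sqrt m},\qquad f_\theta(x)=f_0(x)+\delta\big\langle\theta,V(\tau(x-x_0^*))\big\rangle .$$
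Then $\delta\tau=(1-\epsilon)^{1-\gamma}s_m$. The terms $o(1)$ below refer to $m\to\infty$ and are uniform in $d$ and in $\|\theta\|\le B$.

*Membership.* By Lemma D.2, the $k$-th derivative of $f_\theta-f_0$ has norm at most $B\delta\tau^k$. For each fixed $k\ge0$ this tends to zero, because $\tau_m=m^{o(1)}$. By the definition of $\tau_m$,
$$\delta\tau^k\le c_\gamma\sigma(1-\epsilon)^{k-\gamma}M_k\qquad(k\ge3).\tag{9}$$
These two facts give $\sup_{k\ge3}\delta\tau^k/M_k\to0$. Since $f_0$ is interior, $f_\theta\in\mathcal F(f_0,r)$ for all $\|\theta\|\le B$ once $m$ is large.

*Minimizers.* Strong convexity gives $\|x_\theta^*-x_0^*\|\le B\delta\tau/\mu$, so $\tau(x_\theta^*-x_0^*)\to0$. Also $\nabla^2f_\theta(x^*_\theta)=H+o(1)$ and $DV(z)=I+O(\|z\|)$. Differentiating the equation $\nabla f_\theta(x_\theta^*)=0$ gives, in operator norm,
$$\frac{\partial x_\theta^*}{\partial\theta}=-\delta\tau\,(H^{-1}+o(1)).\tag{10}$$

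*Posterior.* Apply Lemma D.3 with $h=\delta\tau^\gamma/c_\gamma$, as Lemma D.2 permits. The experiment is a Gaussian linear model with $\sum_j\|\psi_j\|^2\le d^2(1+o(1))$. It is defined for every $\theta\in\mathbb R^d$. Give $\theta$ the prior $N(0,\varsigma^2I/d)$. The query rule does not depend on $\theta$, so the posterior is Gaussian with precision $\mathcal J=d\varsigma^{-2}I+\sum_j\psi_j\psi_j^T$. On every sample path,
$$\operatorname{tr}\mathcal J\le d^2(1+\varsigma^{-2}+o(1)).\tag{11}$$

*Risk.* Let $Q=W^{1/2}H^{-1}$. Let $\hat y$ be the projection of $-(\delta\tau)^{-1}W^{1/2}(\hat x_n-x_0^*)$ onto the ball of radius $B\|Q\|$. For $\|\theta\|\le B$, (10) gives
$$\|\hat y-Q\theta\|\le(\delta\tau)^{-1}\|W^{1/2}(\hat x_n-x_\theta^*)\|+o(1).$$
The posterior risk of $\hat y$ is at least $\operatorname{tr}(Q\mathcal J^{-1}Q^T)$. By the Cauchy–Schwarz inequality for matrices, this is at least $\|Q\|_*^2/\operatorname{tr}\mathcal J$.

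The event $\|\theta\|>B$ contributes at most $4\|Q\|^2\,\mathbb E\|\theta\|^4/B^2\le12\|Q\|^2\varsigma^4/B^2$ to the Bayes risk. Hence
$$\sup_{\|\theta\|\le B}\frac{\mathbb E_\theta\|W^{1/2}(\hat x_n-x^*_\theta)\|^2}{(\delta\tau)^2}\ge\frac{\|Q\|_*^2}{d^2(1+\varsigma^{-2})}-\frac{12\|Q\|^2\varsigma^4}{B^2}-o(1).\tag{12}$$
For fixed $d$, Lemma D.1 gives $s_m\sim ds_n$. Let $n\to\infty$, then $B\to\infty$, then $\varsigma\to\infty$, and finally $\epsilon\to0$. ∎

**Proof of Theorem 2.3.** *Lower bound.* Apply (12) with $W=I$ and $f_0(x)=\mu_1\|x\|^2/2$, where $\mu<\mu_1<L$. Then $\|Q\|=\|Q\|_*/d=1/\mu_1$, so the bound is free of $d$. Take the same limits, and let $\mu_1\downarrow\mu$.

Suppose now that $\beta<\infty$. For large $m$ we have $k_m=\beta$, and $\delta\tau^k\to0$ for each $k<\beta$. By (9), the constraint of order $\beta$ holds as soon as $Bc_\gamma\sigma(1-\epsilon)^{\beta-\gamma}\le1$. So (12) holds for any given $\epsilon,B,\varsigma,\mu_1$ once $\beta$ is large.

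*Upper bound.* Fix $\epsilon\le1/2$, and put $\rho=1-\epsilon$ and $\nu=\rho^2/\tau_m$. Use the gradient estimate $G=d\,D_{T_\epsilon,\nu}(x,u)\,u$, with $u$ uniform on the unit sphere. As in Lemma 2.2, for $\|x\|\le2R$,
$$\frac{\mathbb E\|G\|^2}n\le\frac{\operatorname{cost}(T_\epsilon)^2\sigma^2\nu^{2\gamma-2}+C_\epsilon}m=(1+O(\epsilon)+o(1))\,s_m^2 .$$

We need a bound on the bias that is free of $d$. Let $U$ be uniform in the unit ball. The divergence theorem gives $d\,\mathbb E[f(x+au)u]=a\,\mathbb E\nabla f(x+aU)$ for all real $a$, as in [FKM05]. For a unit vector $e$, put $g_U(s)=\langle e,\nabla f(x+\nu sU)\rangle$. Then
$$\langle e,\mathbb EG-\nabla f(x)\rangle=\mathbb E\,\mathcal R[s\,g_U(s)],\qquad|g_U|_{k-1}\le M_k\nu^{k-1},$$
with $\mathcal R$ as in the proof of Lemma 2.1.

The functional $g\mapsto\mathcal R[sg(s)]$ has symbol $-i\lambda'$. This symbol vanishes on $[-\rho,\rho]$, and it and its derivative are bounded by $C_\epsilon$. The corresponding kernel of order $k-1$ therefore satisfies $\|\widehat K\|_2^2\le C_\epsilon\rho^{-2k}/k$ and $\|\widehat K'\|_2^2\le C_\epsilon k\rho^{-2k}$. Hence $\|K\|_1\le C_\epsilon\rho^{-k}$. Taking $k=k_m$ gives
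$$\|\mathbb EG-\nabla f(x)\|\le C_\epsilon\rho^{-k_m}M_{k_m}\nu^{k_m-1}\le C_\epsilon\,\rho^{k_m}s_m,$$
where $C_\epsilon$ depends only on $\epsilon,\gamma,\sigma$.

Lemma D.4 now gives a risk of at most $(1+O(\epsilon)+C_\epsilon\rho^{2k_m}+o(1))\,s_m^2/\mu^2$. If $\beta=\infty$ then $k_m\to\infty$, and otherwise $k_m=\beta$ eventually. Since $\epsilon$ is arbitrary, both claims follow. ∎

## Appendix B. Proofs for Section 3

**Proof of Theorem 3.1 and Corollary 3.1.** By compactness, $\mathcal P\succeq p_0I$ for some $p_0>0$, so (8) holds.

The mean of (7) is the average of $\partial_j\partial_lf(x+ahe_j+a'he_l)$ over $a,a'\in[0,1]$. Hence, for $h\le1$ and $\|x\|\le2R$,
$$\|\mathbb E\mathcal H_h(x)-H\|\le C(h+\|x-x^*\|),\qquad\operatorname{Var}\mathcal H_h(x)_{jl}\le Ch^{-4}.\tag{13}$$
Consider the average of the first $l$ probes. By (8) and (13), the average of their conditional means tends to $H$ in $L^2$. The martingale remainder has variance at most $Cl^{-2}\sum_{j\le l}j^{2/3}\to0$. Clipping is a contraction onto a bounded set containing $H$. So $\widehat H_n\to H$ in every $L^p$.

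By Lemmas 2.2 and D.1, the quantity $(ns_n)^{-2}\sum_{i\le n}\mathbb E_{i-1}D_i^2$ is bounded and tends to $1$ in probability. Burkholder's inequality gives
$$\Big\|\sum_{i\le n}(D_i^2-\mathbb E_{i-1}D_i^2)\Big\|_{L^p}\le C_p\sqrt n\,\tau_n^2=o(n^2s_n^2).$$
Thus $\hat s_n/s_n\to1$ in every $L^p$.

The coverage statement follows from Theorem 2.1 and Slutsky's lemma. The corollary follows from the convergence of second moments in Theorem 2.1 and from (6). ∎

**Proof of Theorem 3.2.** For $\mathcal P\equiv I/d$, we have $\operatorname{vol}(\mathcal E_n)=\hat s_n^d\,\mathcal V(\widehat H_n)$. Theorem 3.1 gives the first claim.

For the converse, use the family and prior from the proof of Theorem 2.2, and let $S=\{\theta:\|\theta\|\le B,\ x_\theta^*\in\mathcal C_n\}$. By (10), the map $\theta\mapsto x_\theta^*$ is injective on this ball for large $n$, and
$$\operatorname{vol}(\mathcal C_n)\ge(1-o(1))\,\frac{(\delta\tau)^d}{\det H}\operatorname{vol}(S).\tag{14}$$

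Let $\Gamma(a)$ be the standard Gaussian measure of the centered ball of volume $a$. The function $\Gamma$ is increasing and concave. The posterior probability of $S$ is at most $\Gamma(\operatorname{vol}(S)\sqrt{\det\mathcal J})$, and $\det\mathcal J\le(\operatorname{tr}\mathcal J/d)^d$. By the coverage assumption, (11) and Jensen's inequality,
$$1-q-\mathbb P(\|\theta\|>B)-o(1)\le\Gamma\Big(\{d(1+\varsigma^{-2}+o(1))\}^{d/2}\,\mathbb E\operatorname{vol}(S)\Big).$$
The event $\|\theta\|>B$ contributes at most $\omega_dB^d\,\mathbb P(\|\theta\|>B)$ to $\mathbb E\operatorname{vol}(S)$, and this vanishes as $B\to\infty$.

Now use (14), together with $\Gamma^{-1}(1-q)=\omega_d(\chi^2_{d,1-q})^{d/2}$ and $\delta\tau\sim(1-\epsilon)^{1-\gamma}ds_n$. Taking limits in the same order as before gives the bound $\mathcal V(H)$. ∎

## Appendix C. Proofs for Section 4

We use Kolmogorov's comparison theorem [Kol39; Kor91, Chapter 3] in the following form. *If $h:\mathbb R\to\mathbb R$ satisfies $|h|_{\beta-1}\le1$ and $\sup|h|\le K_{\beta-1}$, then $h(s)=\phi'(a)$ implies $|h'(s)|\le|\phi''(a)|$.*

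**Proof of Lemma 4.1.** *Step 1: the inequality.* We claim that, whenever both seminorms are finite,
$$\sup|g'|\le\mathsf K\,[g]_\gamma^\kappa\,|g|_\beta^{1-\kappa}.\tag{15}$$
For $\gamma=0$ this is Kolmogorov's inequality, and his argument extends as follows.

By polynomial interpolation, $g'(s)$ is a fixed linear combination of the increments $g(s+j)-g(s)$, $1\le j<\beta$, up to an error of at most $C|g|_\beta$. So $g'$ is bounded. If $|g|_\beta=0$, then $g$ is a polynomial with $[g]_\gamma<\infty$, hence constant. Otherwise, since (15) is invariant under $g\mapsto ag(a'\cdot)$, we may assume that $|g|_\beta=1$ and $\sup g'=\sup|g'|=K_{\beta-1}$.

Define $\vartheta(s)\in[0,\pi]$ by $g'(s)=\phi'(\vartheta(s))$. This function is continuous. The comparison theorem gives $|\vartheta'|\le1$ wherever $0<\vartheta<\pi$, so $\vartheta$ is 1-Lipschitz. For small $\epsilon'>0$, choose $s_0$ with $\vartheta(s_0)\le\epsilon'$. Then, for $0<a\le\pi$,
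$$g(s_0+a/2)-g(s_0-a/2)\ge2\int_0^{a/2}\phi'(\epsilon'+s)\,ds .$$
The right side tends to $2\phi(a/2)$ as $\epsilon'\to0$. Thus $[g]_\gamma\ge[\phi]_\gamma$, which is (15). By the weighted arithmetic–geometric mean inequality,
$$|g'(0)|\le\mathsf K\{\kappa[g]_\gamma+(1-\kappa)|g|_\beta\}.\tag{16}$$

*Step 2: finitely many pairs suffice.* Enumerate the pairs $(a_j,a_j')$ of distinct rationals, and put $[g]_{(l)}=\max_{j\le l}|g(a_j)-g(a_j')|/|a_j-a_j'|^\gamma$. We claim that, for some $l$ and all $g$,
$$|g'(0)|\le(1+\epsilon)\,\mathsf K\{\kappa[g]_{(l)}+(1-\kappa)|g|_\beta\}.\tag{17}$$
Otherwise there are functions $g_l$ with $g_l(0)=0$ and $g_l'(0)=1$ for which the right side is less than $1$. Their values at $1,\dots,\beta-1$ and their seminorms $|g_l|_\beta$ are bounded, so their Taylor polynomials at $0$ are bounded. By the Arzelà–Ascoli theorem, a subsequence converges locally in $C^{\beta-1}$. The limit has $g'(0)=1$ and $\mathsf K\{\kappa[g]_\gamma+(1-\kappa)|g|_\beta\}\le1/(1+\epsilon)$. This contradicts (16).

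*Step 3: duality.* Map $g$ to its first $l$ normalized increments together with $g^{(\beta)}$. This is a point of $\mathbb R^l\times L^\infty$, and the right side of (17) defines a norm on that space. By the Hahn–Banach theorem, the functional $g'(0)$ extends to a functional of norm at most one on the whole space. Its component on $\mathbb R^l$ is a difference formula $T$ with the stated cost. Its component on $L^\infty$ gives the stated error bound. ∎

**Proof of Theorem 4.1(a).** Take $T$ from Lemma 4.1. Its cost is positive, since $T$ is exact on linear functions. Put $m=\lceil n/\log n\rceil$ and $\nu_0=n^{-1/(2(\beta-\gamma))}$. The procedure has three stages.

1. Run $m$ steps of the iteration in Lemma D.4, with its parameter $\epsilon$ set to $1/2$. Use $G=d\,D_{T,\nu_0}(x,u)\,u$, with $u$ uniform on the sphere. Call the result $\hat x$.
2. Let $\widehat H$ be the clipped average of $m$ probes $\mathcal H_h(\hat x)$, with $h=m^{-1/6}$. Let $\hat\sigma^2$ be the average of $m$ copies of $\nu_0^{-2\gamma}Y(\hat x+\nu_0e_1,\hat x)^2$.
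3. Put $\hat w=\widehat H^{-1}v$ and $\hat\nu=(z\hat\sigma/(M_\beta\sqrt n))^{1/(\beta-\gamma)}$, or $\hat\nu=\nu_0$ if $\hat\sigma=0$. Spend the remaining $n-O(m)$ rounds on copies of $D_{T,\hat\nu}(\hat x,\hat w/\|\hat w\|)$, with average $\bar D$. Report
$$\langle v,\hat x\rangle-\|\hat w\|\bar D\ \pm\ (1+\epsilon)\,\mathsf K\,\|\hat w\|\,M_\beta\hat\nu^{\beta-1}.$$

In stage 1, the bias is $O(\nu_0^{\beta-1})$ and the second moment is $O(\nu_0^{2\gamma-2})$. Lemma D.4 gives $\mathbb E\|\hat x-x^*\|^2\le Cn^{-\kappa}\log n$. By (13) and $\kappa\ge2/3$, we have $\|\widehat H-H\|=O_P(m^{-1/6})$.

Given $\hat x$, the estimate $\hat\sigma^2$ has mean $\sigma^2+o_P(1)$. Its variance is at most $C\nu_0^{-2\gamma}/m\le C\sqrt n/m\to0$. So $\hat\sigma\to\sigma$ in probability, and the half-length is as claimed.

The error of the center is
$$\big\langle\hat w,\ \widehat H(\hat x-x^*)-\nabla f(\hat x)\big\rangle-\big\{\|\hat w\|\bar D-\langle\hat w,\nabla f(\hat x)\rangle\big\}.$$
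The first term is at most $C(\|\widehat H-H\|+\|\hat x-x^*\|)\|\hat x-x^*\|=o_P(n^{-\kappa/2})$ in absolute value.

For the second term, condition on the first two stages. By Lemma 4.1, the bias of $\bar D$ is at most $(1+\epsilon)(1-\kappa)\mathsf KM_\beta\hat\nu^{\beta-1}$. By Assumption 2.2(a), its standard deviation is $(1+o_P(1))\operatorname{cost}(T)\,\sigma\hat\nu^{\gamma-1}/\sqrt n$, which is of order $n^{-\kappa/2}$. Multiplied by $z$, this is at most
$$(1+o_P(1))(1+\epsilon)\,\kappa\,\mathsf KM_\beta\hat\nu^{\beta-1}.$$
The fourth-moment Lyapunov ratio is $O_P(\hat\nu^{-2\gamma}/n)=o_P(1)$, so $\bar D$ is conditionally asymptotically normal.

After multiplication by $\|\hat w\|$, the two bounds add up to the half-length, up to a factor $1+o_P(1)$. Each tail probability is therefore at most $q/2+o(1)$. All the estimates are uniform. ∎

**Proof of Theorem 4.1(b).** Choose $z'<z$ with $(z'/z)^\kappa>1-\epsilon$. Define $\tau$ by $M_\beta[\phi]_\gamma\tau^{\gamma-\beta}=z'\sigma/\sqrt n$, so that $\tau\to\infty$. With $e=H^{-1}v/\|H^{-1}v\|$, put
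$$f_\pm(x)=f_0(x)\mp M_\beta\tau^{-\beta}\phi(\tau\langle e,x-x_0^*\rangle).$$
Then $|f_\pm|_\beta=M_\beta$, and the derivatives of $f_\pm-f_0$ of order below $\beta$ tend to zero uniformly. So $f_\pm\in\mathcal F(f_0,r)$ for large $n$.

The minimizers satisfy $H(x_\pm^*-x_0^*)=\pm M_\beta\tau^{1-\beta}\phi'(\tau\langle e,x^*_\pm-x_0^*\rangle)\,e$. The argument of $\phi'$ is $O(\tau^{2-\beta})=o(1)$. The targets $y_\pm=\langle v,x_\pm^*\rangle$ therefore obey
$$\tfrac12(y_+-y_-)\sim\|H^{-1}v\|\,M_\beta K_{\beta-1}\tau^{1-\beta}=(z'/z)^\kappa\,\ell_n(H).$$

Apply Lemma D.3 with $h=z'\sigma/\sqrt n$. It gives $\sum_j\psi_j^2\le z'^2+o(1)$. So every test between $f_+$ and $f_-$ has error probabilities that sum to at least $2\Phi(-z')-o(1)$.

Consider the test that selects $f_+$ when the left endpoint of the interval exceeds $y_-$. Under $f_-$, its error probability is at most $q/2+o(1)$. If it errs under $f_+$, then either the interval lies to the left of $y_+$, or it has length at least $y_+-y_-$. Hence
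$$\mathbb P_{f_+}(\text{length}\ge y_+-y_-)\ge2\Phi(-z')-q-o(1).$$
Since $2\Phi(-z')>2\Phi(-z)=q$, the claim follows. ∎

## Appendix D. Technical Lemmas

**Lemma D.1.** Let $\beta=\infty$. The minimum defining $\tau_n$ is attained, $\tau_n$ increases to infinity, $\tau_n=n^{o(1)}$ and $k_n\to\infty$. Moreover $\tau_{an}\sim\tau_n$ for each $a>0$, and $\sum_{i\le n}is_i^2\sim n^2s_n^2$.

*Proof.* The $k$-th term in (2) is at least $M_k^{1/(k-\gamma)}$, which tends to infinity with $k$. For fixed $k$, it is a constant multiple of $n^{1/(2(k-\gamma))}$. These two facts give the first four claims. For $a<1$,
$$\tau_{an}\le\tau_n\le a^{-1/(2(k_{an}-\gamma))}\,\tau_{an},$$
so $\tau_{an}\sim\tau_n$. The last claim follows because $is_i^2=c_\gamma^2\sigma^2\tau_i^{2-2\gamma}$ is increasing, and is asymptotically constant on $an\le i\le n$ for each $a>0$. ∎

**Lemma D.2.** The map $V$ in (5) is smooth, $DV(0)=I$, $\|D^kV(z)\|\le1$ for all $k\ge0$ and all $z$, and $[V]_\gamma\le1/c_\gamma$.

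*Proof.* Embed $\mathbb R^d$ in $\mathbb R^{d+1}$ as the orthogonal complement of a unit vector $e_0$. The matrix $A(z)=ze_0^T-e_0z^T$ is skew-symmetric, linear in $z$, and has norm $\|z\|$. Furthermore,
$$e^{A(z)}e_0=\cos(\|z\|)\,e_0+V(z).$$
This shows that $V$ is smooth and $DV(0)=I$.

By Duhamel's formula, the derivative of $e^{A(z)}$ in unit directions $u_1,\dots,u_k$ is a sum of $k!$ integrals over a simplex of volume $1/k!$. Each integrand is a product of the matrices $A(u_j)$ and of orthogonal matrices $e^{sA(z)}$. So this derivative has norm at most one.

In particular, $z\mapsto e^{A(z)}e_0$ maps a segment of length $a$ to a curve of length at most $a$ on the unit sphere. The chord of that curve has length at most $2\sin(\min(a,\pi)/2)\le a^\gamma/c_\gamma$. ∎

**Lemma D.3.** Let $f_\theta=f_0+\langle\theta,U\rangle$, where $\sup\|U\|\le\delta$ and $[U]_\gamma\le h$, with $h=2\delta$ if $\gamma=0$. Under the Gaussian oracle, the observations of any procedure are equivalent to
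$$Z_j=\langle\psi_j,\theta\rangle+\varepsilon_j,\qquad j=1,\dots,2n.$$
Here $\psi_j$ is determined by the past, and $\varepsilon_j$ is standard normal given the past. On every sample path,
$$\sum_j\|\psi_j\|^2\le S^2:=n\sigma^{-2}\big(h^2+4\delta^2\,\mathbf 1_{\{\gamma>0\}}\big).$$
If $\theta$ is scalar, the two error probabilities of any test of $\theta=1$ against $\theta=-1$ sum to at least $2\Phi(-S)$.

*Proof.* In a round with points $x,y$ and correlation $\varrho$, subtract $f_0$ and pass to standardized innovations. The two regressors are
$$\frac{\sqrt2\,U(x)}\sigma\qquad\text{and}\qquad\frac{\sqrt2\,(U(y)-\varrho U(x))}{\sigma\sqrt{1-\varrho^2}}.$$
Their squared norms add up to
$$\frac1{\sigma^2}\Big(\frac{\|U(x)-U(y)\|^2}{1-\varrho}+\frac{\|U(x)+U(y)\|^2}{1+\varrho}\Big).$$
For $\gamma=0$ this is at most $4\delta^2/\sigma^2$, by the parallelogram law. For $\gamma>0$, use in addition $1/(1-\varrho)\le1+\|x-y\|^{-2\gamma}$.

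For the testing bound, append one more observation so that $\sum_j\psi_j^2=S^2$ exactly. This can only help the test. For each real $a$, the variable $\exp(a\sum_j\psi_j\varepsilon_j-a^2S^2/2)$ has mean one. Hence $\sum_j\psi_jZ_j\sim N(\theta S^2,S^2)$. The log-likelihood ratio is $2\sum_j\psi_jZ_j$, and the Neyman–Pearson lemma gives the claim. ∎

The last lemma is the standard estimate for projected stochastic gradient descent, with its constant made explicit.

**Lemma D.4.** Let $x_i=\Pi(x_{i-1}-\eta_iG_i)$ with $\eta_i=1/((1-\epsilon)\mu i)$ and $0<\epsilon<1$. Suppose that $\|\mathbb E_{i-1}G_i-\nabla f(x_{i-1})\|\le b$ and $\mathbb E_{i-1}\|G_i\|^2\le S^2$. Then, for $n\ge2$,
$$\mathbb E\|x_n-x^*\|^2\le\frac{b^2}{4\epsilon(1-\epsilon)\mu^2}+\frac{S^2}{(1-\epsilon)^2\mu^2n}.$$

*Proof.* Write the right side as $A+A'/n$, and put $y_i=\mathbb E\|x_i-x^*\|^2$. Strong convexity and the bound $b\|\Delta\|\le\epsilon\mu\|\Delta\|^2+b^2/(4\epsilon\mu)$ give
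$$y_i\le(1-2/i)\,y_{i-1}+2A/i+A'/i^2 .$$
Thus $y_2\le A+A'/4$. The claim follows by induction, since $(1-2/i)/(i-1)+1/i^2\le1/i$. ∎
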